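# Competing With All Nonlinear Predictors of Logarithmic Memory Under Additive Noise in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded deterministic signal of length $n$ is to be predicted from its noisy past under square loss. Context-tree methods compete with piecewise affine functions of the recent noisy samples. We ask whether an efficient algorithm can compete with every function of the last $r$ samples when $r$ grows like $\ln n$. We give a deterministic polynomial-time algorithm that does so on each signal, up to a term measuring how often a noisy window nearly identifies the time at which it occurred. The noise law is unknown and may change at every step. For i.i.d. noise, we determine the limiting minimax regret, except at one critical value of $(\ln n)/r$, and show that the algorithm comes arbitrarily close to it. No context tree of polynomial size can replace the algorithm, even if its affine models are tuned in hindsight.**

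***Index Terms*—Competitive prediction, additive noise, context tree, mixture tracking, minimax regret.**

## I. Introduction

We study sequential prediction of a deterministic signal $x[t]$ from observations $Y[t]=x[t]+N[t]$, scaled so that $|Y[t]|\le1$. The noise samples are independent with zero mean. Each has a density whose total variation on $\mathbb R$ is at most $S$. This covers, for example, all bounded unimodal densities of bounded support. The densities are otherwise unknown and may depend on $t$ and on the signal. Observations start at time $1-r$, and predictions are made at $t=1,\dots,n$ from the earlier observations.

Let $\boldsymbol Y[t]=[Y[t-1],\dots,Y[t-r]]^T$ be the current window. The regret of a predictor $\hat X[t]$ is

$$\mathrm{Reg}=\frac1n\sup_f E\sum_{t=1}^n\Big[(x[t]-\hat X[t])^2-(x[t]-f(\boldsymbol Y[t]))^2\Big].\tag{1}$$

The supremum is over all measurable $f$. The competitor is thus chosen with knowledge of the clean signal and the noise laws, but not of the noise realization.

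Yilmaz and Kozat [1], building on [2], [3], restrict $f$ to be piecewise affine on a pruning of a context tree. Their regret bound vanishes when the tree has $o(n)$ leaves. A tree of that size can resolve all $r$ lags with increasing precision only if $r=o(\ln n)$. We ask whether the tree can be removed from the competition class, and the memory raised to order $\ln n$, without losing polynomial running time.

Noisy binary sequences were studied in [4]. Without noise, universal context-tree prediction requires $o(n)$ contexts [5]. The closest guarantee we know against all window functions of a real-valued signal is the denoiser of [6]. It needs a known channel, and it uses kernel density estimates of vanishing bandwidth, which confines it to windows of length $o(\ln n)$. Channel capacity appears in our minimax formula, as it does in the approximation of output distributions [7] and in learning Gaussian mixtures with random centers [8], where the algorithm takes exponential time.

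Our algorithm builds mixtures greedily, an idea familiar from batch density estimation [9], [10]. Batch accuracy is not enough here, since an estimate that is good on average over the past can be wrong exactly where the signal goes next. We therefore only add components, and let each sample contribute a bounded amount toward these additions. A positive definite quadratic form then forces the mixture to be accurate at the windows about to be visited.

Section II gives the algorithm and its guarantees. Section III compares it with context trees.

## II. Algorithm Description and Results

Fix $\epsilon\in(0,1]$ and a depth $D$, and set

$$k=2^D,\qquad \theta=n^{-\epsilon/18},\qquad \Delta=\theta^{-7}.$$

Level $j$ of the infinite binary tree divides $[-1,1]$ into $2^j$ equal intervals. We use two kinds of densities on $[-1,1]$.

- A *coarse factor* is constant on each level-$D$ interval, with values proportional to integers in $\{0,\dots,k^2\}$. Its cost is $0$.
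- A *fine factor* is uniform on one interval of a level $j>D$. Its cost is $j$.

The dictionary $\Phi$ consists of the products of $r$ factors, one per lag, with total cost at most $\log_2 n$. Summing $4^{-\mathrm{cost}}$ over all products shows that

$$|\Phi|\le n^2\big((k^2+1)^k+1\big)^r.\tag{2}$$

For $j=0,\dots,rD$, let $\Lambda_j$ be the set of windows whose level-$D$ quantization has empirical entropy at most $j/r$ nats. In particular, $\Lambda_{rD}=[-1,1]^r$. The algorithm in Fig. 1 runs one predictor for each region and mixes them.

---

**Initialize.** For every $j$, set $G_j^+=G_j^-\equiv2^{-r}$ on $[-1,1]^r$. Throughout, maintain the running mean $M[1-r]=0$, $M[t+1]=M[t]+r^{-1/2}(Y[t]-M[t])$.

**For $t=1,\dots,n$:**

(A) For every $j$ with $\boldsymbol Y[t]\in\Lambda_j$, let $\hat X_j[t]$ be $2(G_j^+-G_j^-)/(G_j^++G_j^-)$ evaluated at $\boldsymbol Y[t]$ and clipped to $[-1,1]$. For the other $j$, let $\hat X_j[t]=M[t]$.

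(B) Output the average of the $\hat X_j[t]$ with weights proportional to $\exp\big(-\frac18\sum_{s<t}(Y[s]-\hat X_j[s])^2\big)$.

(C) Observe $Y[t]$. Store $B^\pm[t]=\frac12\pm\frac14Y[t]$ and $g_j^\pm[t]=G_j^\pm(\boldsymbol Y[t])$.

(D) For every $j$ and both signs (indices omitted), replace $G$ by $G+\Delta\phi$ as long as some $\phi\in\Phi$ satisfies

$$\sum_{s\le t:\,\boldsymbol Y[s]\in\Lambda}2B[s]\,g[s]\Big(\frac1G-\frac1{G+\Delta\phi}\Big)(\boldsymbol Y[s])>\Delta\Big(\int_\Lambda\phi+\theta\Big).$$

*Fig. 1. The prediction algorithm.*

---

Let $w_t$ be the density of $\boldsymbol Y[t]$, and let $q=\sum_{t=1}^nw_t$. If a time is drawn uniformly and only its window is shown, then $w_t/q$ is the posterior probability of time $t$. Define

$$\mu_\epsilon(\Lambda)=\frac1n\sum_{t=1}^n\Pr\big\{\boldsymbol Y[t]\in\Lambda,\ w_t(\boldsymbol Y[t])>n^{-\epsilon}q(\boldsymbol Y[t])\big\},$$

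and write $\mu_\epsilon=\mu_\epsilon([-1,1]^r)$. This is the fraction of windows that nearly identify their own time. On such windows a competitor chosen in hindsight may simply have memorized the next value.

*Theorem 1:* Let $r\le\alpha\ln n$, and fix $D$ large enough in terms of $S,\alpha,\epsilon$. The algorithm of Fig. 1 uses $n^{O(1)}$ arithmetic operations. For every signal and every sequence of noise laws as in Section I,

$$\mathrm{Reg}\le c_0\sqrt{\mu_\epsilon}+O(n^{-\epsilon/40}).\tag{3}$$

Here $c_0$ is an absolute constant, and the implied constants depend only on $S,\alpha,\epsilon,D$.

Now take the model of [1]: the noise is i.i.d., $|N[t]|\le b_n$, and $|x[t]|\le b_x=1-b_n$. For random variables $X$ on $[-b_x,b_x]$ independent of the noise, put

$$C=\sup_XI(X;X+N),\qquad V(R)=\sup\{\mathrm{Var}X:\ I(X;X+N)\ge R\},$$

with $V(R)=0$ for $R>C$. Variance and mutual information are concave in the law of $X$, so $V$ is concave and continuous on $(0,C)$.

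*Theorem 2:* In this model, let $(\ln n)/r\to R\in(0,\infty)$ with $R\ne C$.

(a) Every sequential predictor, even one that knows the noise law, has $\liminf_n\sup_x\mathrm{Reg}\ge V(R)$.

(b) For each $\delta\in(0,R/4)$ there are $\epsilon$ and $D$, depending only on $S,R,\delta$, for which the algorithm has $\limsup_n\sup_x\mathrm{Reg}\le V(R-4\delta)$. If $R-4\delta>C$, then $\sup_x\mathrm{Reg}=O(n^{-c})$ for some $c>0$.

In particular, the minimax regret converges to $V(R)$.

*Remark 1:* Bound (3) can vanish when the minimax regret does not. If the $w_t$ include at most $n^{1-2\epsilon}$ distinct densities, then at most $n^{1-\epsilon}$ times have a density occurring fewer than $n^\epsilon$ times. Hence $\mu_\epsilon\le n^{-\epsilon}$, for any $\alpha$ and any order of occurrence.

*Remark 2:* For uniform noise with $b_n=b_x$, the input $X=\pm b_x$ attains $C=\ln2$. The minimax regret then jumps from $0$ to $b_x^2$ as $r/\log_2n$ crosses $1$.

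The proof of Theorem 1 uses two lemmas. The dictionary need not contain a density close to $w_t$, but the first lemma shows that its convex hull does.

*Lemma 1:* For $D$ large in terms of $S,\alpha,\epsilon$, there are weights $\pi_t(\phi)\ge0$ such that $w_t\ge\sum_{\phi\in\Phi}\pi_t(\phi)\phi$, the weights sum to at least $1-\theta$, and each nonzero weight is at least $n^{-\epsilon/2}$.

*Proof:* Let $p$ be the density of one observation. Then $p\le S$ and $S\ge1$. Take $k>4S$. For $j\ge D$, let $p^{(j)}$ equal the infimum of $p$ on each level-$j$ interval, rounded down to a multiple of $1/k$ when $j=D$. These functions increase with $j$, and $\int(p-p^{(j)})\le4S2^{-j}$. Therefore

$$p=p^{(D)}+\sum_{j>D}\big(p^{(j)}-p^{(j-1)}\big)\quad\text{a.e.}$$

is a mixture of one coarse factor and of fine factors. Level $j$ contributes at most $2^j$ factors, of total weight at most $8S2^{-j}$. Draw a factor with probability equal to its weight $\pi$. By concavity,

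$$E\big(2^{\mathrm{cost}}/\pi\big)^{1/4}\le1+\beta,\qquad\beta=(8S)^{3/4}\sum_{j>D}2^{-j/4}.$$

Draw independently for the $r$ lags. The same moment for the product is at most $n^{\alpha\beta}$. Choose $D$ so that $\alpha\beta\le\epsilon/16$. By Markov's inequality, the products with $2^{\mathrm{cost}}/\pi>n^{\epsilon/2}$ have total weight at most $n^{-\epsilon/16}\le\theta$. Discard them. The rest lie in $\Phi$ and have the required weights. □

The second lemma is deterministic and will be applied at each point of the window space.

*Lemma 2:* Let $0<\theta\le1/2$, $q>0$, $0\le u_t\le\theta^2q$ and $U_t=\sum_{s\le t}u_s\le q$. Let $0<G_0\le\dots\le G_n$, with $q\le2^\ell G_0$ for an integer $\ell\ge1$. Put

$$\kappa_{st}=\frac{2G_{s-1}}{G_{t-1}(G_{t-1}+\theta^2q)},\qquad H_t=\min\{1,|\ln(G_{t-1}/U_t)|\},$$

$$J=\sum_{s<t}u_su_t\kappa_{st}-\sum_su_s\Big(3-\frac{2G_{s-1}}{G_n}\Big)+G_n,$$

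where $H_t=1$ if $U_t=0$. Then $J'=J+23\theta\ell q$ is nonnegative, and $\sum_tu_tH_t\le9\sqrt{qJ'}$.

*Proof:* By homogeneity, take $q=1$. Call $t$ *early* if $G_{t-1}<\theta$, and *late* otherwise. The early times form an initial segment. Let $m$ be their total $u$-mass.

The early values $G_{t-1}$ lie in at most $\ell$ dyadic ranges, and $\kappa_{st}\ge1/(2\theta)$ within a range. By Cauchy–Schwarz, the early pairs contribute at least

$$\frac{m^2}{4\theta\ell}-\theta\ \ge\ 4m-16\theta\ell-\theta$$

to the first sum in $J$.

For the late times, define

$$K(a,b)=\frac{2\min(a,b)}{\max(a,b)^2},\qquad \nu=\frac1{1+\theta}\sum_{t\text{ late}}u_t\,\delta_{G_{t-1}}.$$

Late pairs satisfy $\kappa_{st}\ge K(G_{s-1},G_{t-1})/(1+\theta)$, and $\sum_{t\text{ late}}u_t^2/G_{t-1}\le\theta$. They therefore contribute at least $\frac12\iint K\,d\nu\,d\nu-\theta$.

Let $\lambda$ be Lebesgue measure on $(0,G_n]$. Direct integration gives $\int K(a,b)\,d\lambda(b)=3-2a/G_n$ for $a\le G_n$, and $\frac12\iint K\,d\lambda\,d\lambda=G_n$. The second sum in $J$ is thus at most $\iint K\,d\nu\,d\lambda+3m+3\theta$. With $\sigma=\nu-\lambda$, these bounds combine to give

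$$J'\ge m+2\theta+\tfrac12\iint K\,d\sigma\,d\sigma.\tag{4}$$

Put $\psi(v)=v^{-2}\int_{(0,v]}a\,d\sigma(a)$. Since $K(a,b)=6\int_{\max(a,b)}^\infty ab\,v^{-4}dv$, the last term of (4) equals $3\int_0^\infty\psi^2$. In particular, $J'\ge m+2\theta$. Fubini's theorem gives

$$\frac{\sigma(0,v]}v=\psi(v)+\frac1v\int_0^v\psi .$$

Hardy's inequality bounds the $L^2$ norm of the last term by $2\|\psi\|_2$. Hence $\int_0^\infty(\sigma(0,v]/v)^2dv\le3J'$.

Let $z_0\le1$ be the mass of $\nu$, and let $\gamma$ be its quantile function on $(0,z_0]$. Checking the cases $v\le G_n$ and $v>G_n$ shows that $|\nu(0,v]-\min(v,z_0)|\le|\sigma(0,v]|$. The left side is the measure of the set of $z$ for which $v$ lies between $z$ and $\gamma(z)$. As $\ln3>1$, Fubini and Cauchy–Schwarz give

$$\int_0^{z_0}\min\Big\{1,\Big|\ln\frac{\gamma(z)}z\Big|\Big\}dz\le\int_0^3|\sigma(0,v]|\frac{dv}v\le3\sqrt{J'}.$$

For late $t$ and $U_{t-1}-m<(1+\theta)z\le U_t-m$, we have $\gamma(z)=G_{t-1}$ and $z\le U_t\le z+m+2\theta$. Thus $0\le\ln(U_t/z)\le\sqrt{(m+2\theta)/z}$, and

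$$\sum_tu_tH_t\le m+(1+\theta)\big(3\sqrt{J'}+2\sqrt{m+2\theta}\big)\le9\sqrt{J'}.\qquad\square$$

*Proof of Theorem 1:* We may assume $\theta\le1/2$. Fix a region $\Lambda=\Lambda_j$ and a sign. Write $\mu=\mu_\epsilon(\Lambda)$ and $L=\ln n$, and let $G_t$ be the function $G$ after round $t$.

*Step 1: counting additions.* Suppose that line (D) makes $n_a$ additions. Summing their defining inequalities and telescoping gives

$$\sum_{s:\,\boldsymbol Y[s]\in\Lambda}2B[s]\Big(1-\frac{G_{s-1}}{G_n}\Big)(\boldsymbol Y[s])\ge\int_\Lambda(G_n-G_0)+n_a\Delta\theta.\tag{5}$$

The left side is at most $2n$, and the same argument applies at any intermediate stage. So the loop terminates and $n_a\le2n\theta^6$. Each integral $\int_\Lambda\phi$ is a sum over at most $k^r$ cubes. Together with (2), this proves the bound on running time.

The path $(G_0,\dots,G_n)$ is determined by the rounds and dictionary elements of the additions. It therefore lies in a fixed set of $P$ paths, where $\ln P\le2n\theta^6\ln(n|\Phi|+1)$.

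Suppose that each path is assigned functions of $(\boldsymbol Y[s],Y[s])$, $s\le n$, with ranges of length at most $4\theta^{-2}$. These variables are independent within each residue class of $s$ modulo $r+1$. Apply Hoeffding's lemma within classes and Hölder's inequality across them. The expected maximum over paths of the deviation of the sum from its mean, in either direction, is then at most

$$4\theta^{-2}\sqrt{(r+1)n\ln P/2}=O(\theta Ln).\tag{6}$$

*Step 2: tracking.* Let $a_t=EB[t]\in[1/4,3/4]$, and define the deterministic functions

$$\omega_t=\mathbf 1_\Lambda\,\mathbf 1\{w_t\le n^{-\epsilon}q\}\sum_\phi\pi_t(\phi)\phi,\qquad u_t=a_t\omega_t.$$

By Lemma 1,

$$0\le\omega_t\le w_t\mathbf 1_\Lambda,\qquad\sum_t\int_\Lambda(w_t-\omega_t)\le(\mu+\theta)n.\tag{7}$$

Lemma 2 applies wherever $q>0$, with $\ell=\lceil\log_2(n(2S)^r)\rceil=O(L)$. Where $q=0$ its conclusion is trivial. We use its notation for the resulting functions of the window.

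Wherever $\omega_t>0$, every $\phi$ with $\pi_t(\phi)>0$ satisfies $\Delta\phi\le\Delta n^{\epsilon/2}w_t\le\theta^2q$. After round $t-1$, the inequality in line (D) fails for every $\phi$. Multiply the reversed inequality by $a_t\pi_t(\phi)/\Delta$ and sum over $\phi$ to get

$$\sum_{s<t}B[s]\,(u_t\kappa_{st})(\boldsymbol Y[s])\le a_t\int_\Lambda w_t+\theta.\tag{8}$$

Define

$$A_s=\mathbf 1_\Lambda\Big[\sum_{t>s}u_t\kappa_{st}-2\Big(1-\frac{G_{s-1}}{G_n}\Big)\Big].$$

This function is determined by the path and takes values in $[-2,2\theta^{-2}]$. Sum (8) over $t$, subtract (5), and use (7):

$$\sum_sB[s]A_s(\boldsymbol Y[s])\le\int_\Lambda(U_n-G_n)+1+(\mu+2\theta)n.$$

On $\Lambda$ we have $J=\sum_su_sA_s-U_n+G_n$. Since $A_s\ge-2$, another use of (7) gives

$$\int_\Lambda J\le\sum_s\Big[a_s\int w_sA_s-B[s]A_s(\boldsymbol Y[s])\Big]+1+(3\mu+4\theta)n.$$

For a fixed path, each bracket has mean zero. So (6) yields $E\int_\Lambda J'\le3\mu n+O(\theta Ln)$. By Lemma 2, Cauchy–Schwarz and $\int q=n$,

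$$E\sum_t\int u_tH_t\le9n\sqrt{3\mu+O(\theta L)}.$$

Using $a_t\ge1/4$, then (7), and then (6) for the functions $\mathbf 1_\Lambda H_t$, we obtain

$$E\sum_t(\mathbf 1_\Lambda H_t)(\boldsymbol Y[t])\le64n\sqrt\mu+O(n\sqrt{\theta L}).\tag{9}$$

*Step 3: prediction.* Restore the signs and put

$$F_t=2\,\frac{U_t^+-U_t^-}{U_t^++U_t^-}=\frac{\sum_{s\le t}\omega_sx[s]}{\sum_{s\le t}\omega_s},$$

with $F_t=0$ when the denominator vanishes. At each point, $F_t$ minimizes $\sum_{s\le t}\omega_s(x[s]-c)^2$ over $c$. Induction on $n$, the "be the leader" argument [11], gives

$$\sum_t\omega_t(x[t]-F_t)^2\le\sum_t\omega_t(x[t]-f)^2$$

for every $f$. By (7), the expected loss of $F_t$ on $\Lambda$ exceeds the total expected loss of $f$ by at most $4(\mu+\theta)n$.

The map $\ln(a/b)\mapsto2(a-b)/(a+b)$ is 1-Lipschitz. Hence $|\hat X_j[t]-F_t|\le2(H_t^++H_t^-)$ at $\boldsymbol Y[t]\in\Lambda$. The square loss is 4-Lipschitz on $[-1,1]$, so (9) gives, for every $f$,

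$$E\sum_{t:\,\boldsymbol Y[t]\in\Lambda_j}(x[t]-\hat X_j[t])^2\le E\sum_t(x[t]-f(\boldsymbol Y[t]))^2+c_0n\sqrt{\mu_\epsilon(\Lambda_j)}+O(n^{1-\epsilon/40}).\tag{10}$$

Finally, the square loss on $[-1,1]$ is $1/8$-exp-concave. Line (B) therefore loses at most $8\ln(rD+1)$ to any $\hat X_j$ in predicting $Y[t]$ [11]. As in [1], the same bound holds in expectation for $x[t]$, because $N[t]$ has zero mean and is independent of the past. Taking $j=rD$ proves (3). □

From now on the noise is i.i.d., with density $p$ and differential entropy $h$. The next lemma is Shannon's threshold decoding argument [12], adapted to overlapping windows.

*Lemma 3:* Let $x$ be a random signal of period $T>2r$, whose values in one period are independent copies of $X$. Suppose that $r\to\infty$ and $\limsup(\ln T)/r<I(X;X+N)$. Then there is a function $f$, depending on $x$, such that $E(x[t]-f(\boldsymbol Y[t]))^2\to0$ uniformly in $t$. The expectation includes the draw of $x$.

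*Proof:* Choose $R'$ strictly between the two rates. Let $\bar p$ be the density of $X+N$, and put

$$\mathcal L_s(\boldsymbol y)=\prod_{i=1}^r\frac{p(y_i-x[s-i])}{\bar p(y_i)}.$$

Set $f(\boldsymbol y)=x[s]$ if $s$ is the only residue modulo $T$ with $\mathcal L_s(\boldsymbol y)>e^{rR'}$, and $f(\boldsymbol y)=0$ if there is no such unique residue. By the law of large numbers, $s=t$ passes this test at $\boldsymbol Y[t]$ with probability tending to one.

For any other residue, take $|s-t|\le T/2$. Both windows then lie within one period. If $s>t$, the variable $x[s-1]$ is independent of all the others in $\mathcal L_s(\boldsymbol Y[t])$, and averaging over it replaces the first factor by $1$. Continue with $x[s-2]$, and so on. If $s<t$, start from $x[s-r]$ instead. In both cases $E\mathcal L_s(\boldsymbol Y[t])=1$. Some wrong residue thus passes with probability at most $Te^{-rR'}\to0$. □

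*Proof of Theorem 2:* (a) A constant signal gives nonnegative regret, which settles $R>C$. For $R<C$, take any $X$ with $I(X;X+N)>R$, and apply Lemma 3 with $T=n+r$. Each $x[t]$ is independent of the earlier observations, so any sequential predictor loses at least $\mathrm{Var}X$ per step. Some realization of the signal therefore has $\mathrm{Reg}\ge\mathrm{Var}X-o(1)$. Continuity of $V$ completes (a).

(b) Set $\epsilon=\delta/(3R)$, and let $\Lambda=\Lambda_j$ with

$$j=\min\big\{rD,\ \lfloor r(h+\ln(k/2)+R-2\delta)\rfloor\big\}.$$

This is nonnegative because $h\ge-\ln S$ and $k>4S$. Counting types bounds the volume:

$$|\Lambda|\le(r+1)^ke^j(2/k)^r\le e^{r(h+R-2\delta+o(1))}.$$

The part of $\Lambda$ where $q\le n^{1-\epsilon}/|\Lambda|$ contributes at most $n^{-\epsilon}$ to $\mu_\epsilon(\Lambda)$. On the rest, $w_t>n^{-\epsilon}q$ implies $w_t>e^{r(\delta-h)}$ for large $n$. But $\ln w_t(\boldsymbol Y[t])$ is a sum of $r$ independent copies of $\ln p(N)$, which is bounded above and has mean $-h$. Chernoff's bound gives $\mu_\epsilon(\Lambda)=O(n^{-c})$ for some $c>0$. Thus (10) controls the loss inside $\Lambda$.

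For the loss outside $\Lambda$, let $X_t$ have the empirical law of $x[t-r],\dots,x[t-1]$. Call $t$ *rich* if $I(X_t;X_t+N)>R-4\delta$.

Entropy is uniformly continuous in $L^1$ on densities on $[-1,1]$ bounded by $S$. The density of $X_t+N$ is within $2S/k$ in $L^1$ of its level-$D$ histogram. So for $D$ large and $t$ not rich, the quantization of $X_t+N$ has entropy at most $h+\ln(k/2)+R-3\delta$. Its law is the expected empirical distribution of the quantized window. By Hoeffding's inequality, $\Pr\{\boldsymbol Y[t]\notin\Lambda\}=O(n^{-c})$ at all such times, after decreasing $c$ if necessary. If $R-4\delta>C$, no time is rich and we are done.

Otherwise, we must bound the loss of $M[t]$ at rich times. The usual gradient descent calculation [13] gives, for $|v|\le1$,

$$(Y[s]-M[s])^2-(Y[s]-v)^2\le\sqrt r\,\big[(M[s]-v)^2-(M[s+1]-v)^2\big]+4/\sqrt r.$$

Take $v=EX_t$, sum over $s=t-r,\dots,t-1$, and take expectations. Adding the term $s=t$, we get for rich $t$

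$$E\sum_{s=t-r}^t(x[s]-M[s])^2\le rV(R-4\delta)+8\sqrt r+4.$$

Select the interval $[t-r,t]$ for the last rich time, then for the last rich time not yet covered, and so on. These intervals are disjoint and cover all rich times. There are at most $(n+r)/(r+1)$ of them, so their total loss is at most $nV(R-4\delta)+o(n)$. The bound for line (B) completes (b). □

## III. Comparison With Context Trees and Conclusion

A context tree with polynomially many leaves can also be run in polynomial time. However, its competition class is too small, whatever the shapes of its regions.

*Theorem 3:* In the i.i.d. model, let $(\ln n)/r\to R\in(0,\infty)$ and fix $d>0$. For each $n$, let a partition of $[-1,1]^r$ into at most $n^d$ measurable cells be given. There are $c>0$ and, for all large $n$, signals on which:

1. every function that is affine on each cell has expected loss at least $cn$;
2. the algorithm of Theorem 1, with $\epsilon=1/3$, has expected loss $o(n)$.

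*Proof:* Let $X$ be uniform on $[-b,b]$, with $b\le b_x$ so small that $I=I(X;Y)\le R/2$, where $Y=X+N$.

*Step 1: a bounded-rate description of $Y$ loses information about $X$.* Let $\beta$ be the largest point in the support of $N$. Put $\mathcal T=(\beta-b,\beta+b)$ and $\tau=\Pr\{Y\in\mathcal T\}>0$. For $y\in\mathcal T$, the support of the posterior $P_y$ of $X$ starts at $y-\beta$, so these posteriors are distinct. For an independent copy $Y'$, it follows that

$$\rho(\xi)=\Pr\{Y,Y'\in\mathcal T,\ \|P_Y-P_{Y'}\|_1\le2\xi\}\to0\quad\text{as }\xi\to0.$$

Let $X-Y-W$ be a Markov chain with $I(X;Y|W)<\tau\xi^2/4$. By Pinsker's inequality, the event $\{Y\in\mathcal T,\ \|P_Y-P_{X|W}\|_1\le\xi\}$ has probability at least $\tau/2$. Under the product of the laws of $Y$ and $W$, it has probability at most $\sqrt{\rho(\xi)}$. Data processing gives

$$I(Y;W)\ge\frac\tau4\ln\frac1{\rho(\xi)}-\ln2.$$

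Fix $\xi$ so that the right side exceeds $4dR$.

*Step 2: the cell loses a linear amount of information.* We use the standard single-letter argument, as in [14]. Let $(X_i,Y_i)$, $i\le r$, be independent copies of $(X,Y)$. Let $Z$ be the cell containing $Y^r$, and put $W_i=(Z,Y^{i-1})$. For large $n$,

$$\sum_iI(Y_i;W_i)=H(Z)\le2dRr.$$

So at least half of the indices have $I(Y_i;W_i)\le4dR$, and hence $I(X_i;Y_i|W_i)\ge\tau\xi^2/4$. With $c_1=\tau\xi^2/8$,

$$I(X^r;Z)\le\sum_iI(X_i;W_i)=\sum_i\big[I-I(X_i;Y_i|W_i)\big]\le r(I-c_1).\tag{11}$$

*Step 3: the signal.* Draw $x$ as in Lemma 3, with $T$ a multiple of $r+1$ and $(\ln T)/r\to I-c_1/2$. Consider the $m=T/(r+1)$ times of one period in a single residue class modulo $r+1$. Their values $x[t]$ are independent of one another and of all their clean windows. Condition on these windows.

For one cell, let $v_t$ be the probability that $\boldsymbol Y[t]$ falls in it. By Jensen's inequality, replacing $\boldsymbol Y[t]$ by its conditional mean on the cell can only decrease the loss of an affine model. The least loss on the cell is therefore at least the squared distance of $(\sqrt{v_t}\,x[t])_t$ from a fixed subspace of dimension at most $r+1$. If $\Pi$ is the projection onto this subspace, the expected squared distance is at least

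$$\mathrm{Var}X\sum_tv_t(1-\Pi_{tt}).$$

The last sum is at least the sum of the $v_t$ with the $r+1$ largest omitted. Summing over cells gives the lower bound $mP_e\mathrm{Var}X$. Here $P_e$ is the least error probability in guessing a uniformly chosen time of the class from its cell, using a list of $r+1$ guesses. By Fano's inequality for lists and (11),

$$1-EP_e\le\frac{r(I-c_1)+\ln2}{\ln(m/(r+1))}\to\frac{I-c_1}{I-c_1/2}<1.$$

Sum over residue classes and complete periods. The least piecewise affine loss, averaged over $x$, is at least $2cn$ for some $c>0$. Since this loss is at most $n$, it is at least $cn$ with probability at least $c$.

By Lemma 3 and Markov's inequality, the best measurable $f$ has loss $o(n)$ with probability tending to one. Some signal therefore has both properties. Its period is at most $\sqrt n$ for large $n$, so each window density occurs at least $n^{1/3}$ times and $\mu_{1/3}=0$. Theorem 1 now gives the second claim. □

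Thus, with memory of order $\ln n$, a polynomial-time sequential predictor can have vanishing error on signals where every model on a given polynomial-size context tree fails. For every signal, its regret against all window functions is small whenever few windows nearly identify their own time. The degree of the polynomial is large and grows with $S$, $\alpha$ and $1/\epsilon$, so we do not claim that the algorithm is practical. Reducing this degree, and determining the minimax regret at $R=C$, remain open.
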